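# Intrinsic Characterizations of Strongly Kolmogorov Sets

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Let $K$ be any subset of a real or complex normed linear space $X\neq\{0\}$. A point $\pi\in K$ is a *strongly unique element of best approximation* (SUBA) to $f\in X$ if, for some $r>0$,

$$\|f-k\|\geqslant\|f-\pi\|+r\|\pi-k\|\qquad(k\in K).$$

Write $\mathscr L_z=\{\phi\in X^*:\|\phi\|=1,\ \phi(z)=\|z\|\}$. Strong uniqueness always follows from the *strong Kolmogorov criterion*: for some $r>0$,

$$\sup_{\phi\in\mathscr L_{f-\pi}}\operatorname{Re}\phi(\pi-k)\geqslant r\|\pi-k\|\qquad(k\in K).\tag{1.1}$$

The necessity of (1.1) is due to Wulbert [16] for real subspaces, to Bartelt and McLaughlin [2] for complex subspaces, and to Papini [13] for convex sets; see also the survey [11]. Mah [12] called $K$ *strongly Kolmogorov* if every SUBA from $K$ satisfies (1.1), and gave three equivalent conditions [12, Theorem 2.3]. Each of them begins by assuming that $\pi$ is a SUBA to some $f$. He therefore asked for intrinsic characterizations, in which the approximation problem does not appear. The corresponding question for the ordinary Kolmogorov criterion was treated by Brosowski and Wegmann [6]. We know of no earlier answer to Mah's question.

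Our answer takes its simplest form in terms of the following property.

DEFINITION 1.1. A closed convex cone $C$ with vertex $0$ is *acute* if some $\psi\in X^*$ satisfies $\operatorname{Re}\psi(x)\geqslant\|x\|$ on $C$. The set $K$ has the *vertex property* if, for every $\pi\in K$, every acute cone $C$ and every neighbourhood $U$ of $\pi$,

$$K\cap U\subset\pi+C\quad\text{implies}\quad K\subset\pi+C.$$

This property is unaffected by equivalent renorming. We prove that in a Banach space with Fréchet differentiable norm, such as a Hilbert space or $L_p$ with $1<p<\infty$, *the strongly Kolmogorov sets are exactly the sets with the vertex property*. In every other Banach space this description fails, even for compact sets (Theorem 2.5).

This result rests on Theorem 2.3, which characterizes strongly Kolmogorov sets in every normed space by the way they touch balls. That general condition is an elementary localization, and it still involves the norm. The main work is to replace it by conditions involving only $K$ and the faces $\mathscr L_z$ of the dual ball. We do this for arbitrary sets in spaces with strongly subdifferentiable norm (these include all finite-dimensional spaces), in $C(Q)$ and in $C^*$-algebras. We also do it for subsets of finite-dimensional embedded $C^1$ manifolds in any normed space. Examples show that neither of our two face conditions characterizes these sets in all spaces.

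Section 2 contains these results and then takes up the questions about convexity considered in [12]. There it is shown that a strongly Kolmogorov set in a smooth space is convex if it provides a SUBA to every point. We remove the Kolmogorov hypothesis and prove that, in real dimension at least two, such a set is a point or the whole space. Section 3 makes the characterization explicit for uniform approximation.

## 2. CHARACTERIZATIONS OF STRONGLY KOLMOGOROV SETS

We denote open balls by $B(x,\rho)$, and the closed unit ball of $X^*$, with its weak\* topology, by $B^*$. For $z\neq0$ and $t>0$ put

$$D_t(z,y)=\frac{\|z+ty\|-\|z\|}{t}.$$

As $t$ decreases to $0$, this quotient decreases to the tangent functional

$$\tau(z,y)=\sup_{\phi\in\mathscr L_z}\operatorname{Re}\phi(y)$$

(see [12, Proposition 2.1]). Equivalently,

$$\|\lambda z+y\|-\lambda\|z\|\ \downarrow\ \tau(z,y)\qquad(\lambda\uparrow\infty).\tag{2.1}$$

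The norm is *strongly subdifferentiable* [9] if, for each $z\ne0$, the convergence $D_t(z,y)\to\tau(z,y)$ is uniform on $\|y\|=1$. Fréchet differentiable norms (differentiability is always meant away from $0$) have this property. By Dini's theorem, so do all norms in finite dimensions.

Given $\pi\in K$, let $k$ range over $K\setminus\{\pi\}$ and write $v_k=(\pi-k)/\|\pi-k\|$. Call $K$ *directionally compact* if $(v_{k_n})$ has a norm convergent subsequence whenever $k_n\to\pi\in K$. Every subset of a finite-dimensional embedded $C^1$ manifold is directionally compact. For $z\neq0$ define

$$\begin{aligned}
\kappa(\pi,z)&=\inf_k\tau(z,v_k),\\
\alpha(\pi,z)&=\liminf_{k\to\pi}\tau(z,v_k),\\
\beta(\pi,z)&=\liminf_{k\to\pi}\frac{\|z+\pi-k\|-\|z\|}{\|\pi-k\|},\\
\gamma(\pi,z)&=\inf_W\ \liminf_{k\to\pi}\ \sup_{\phi\in W}\operatorname{Re}\phi(v_k).
\end{aligned}$$

Here $W$ runs over the open neighbourhoods of $\mathscr L_z$ in $B^*$. An empty infimum, or a lower limit at an isolated point, is $+\infty$. The numbers $\kappa,\alpha,\gamma$ depend on $z$ only through the face $\mathscr L_z$. Condition (1.1) is automatic when $f=\pi$, and otherwise says that $\kappa(\pi,f-\pi)>0$.

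PROPOSITION 2.1. *Let $\pi\in K$ and $z\ne0$.*

(a) *We have*

$$\alpha(\pi,z)\leqslant\beta(\pi,z)\leqslant\gamma(\pi,z)=\inf_{t>0}\ \liminf_{k\to\pi}D_t(z,v_k).$$

(b) *If the norm is strongly subdifferentiable, or $K$ is directionally compact, then $\alpha(\pi,z)=\gamma(\pi,z)$.*

(c) *If $\beta(\pi,z)>0$, then $\pi$ is a* SUBA *to $\pi+\lambda z$ for all sufficiently small $\lambda>0$.*

*Proof.* (a) Denote the infimum over $t$ by $\gamma'$; by monotonicity it is also the limit as $t\to0$. The set $\{\phi\in B^*:\operatorname{Re}\phi(z)>\|z\|-t^2\}$ is a neighbourhood of $\mathscr L_z$, and its members satisfy $\operatorname{Re}\phi(v)\leqslant D_t(z,v)+t$. Hence $\gamma\leqslant\gamma'$.

Conversely, fix $W$. By compactness there is $\varepsilon>0$ with $\operatorname{Re}\phi(z)\leqslant\|z\|-\varepsilon$ on $B^*\setminus W$. Let $2t<\varepsilon$, $\|v\|=1$ and $\phi\in\mathscr L_{z+tv}$. Then $\operatorname{Re}\phi(z)\geqslant\|z\|-2t$, so $\phi\in W$. Also $\operatorname{Re}\phi(v)\geqslant D_t(z,v)$. Thus $\gamma'\leqslant\gamma$.

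Finally, the quotient defining $\beta$ is $D_{\|\pi-k\|}(z,v_k)$. It lies between $\tau(z,v_k)$ and $D_t(z,v_k)$ when $\|\pi-k\|\leqslant t$.

(b) In the first case, uniform convergence gives $\gamma'=\alpha$. In the second we may assume that $\pi$ is not isolated. Choose $k_n\to\pi$ with $\tau(z,v_{k_n})\to\alpha$ and $v_{k_n}\to v$. Then $\gamma'\leqslant D_t(z,v)$ for every $t$, so $\gamma'\leqslant\tau(z,v)=\alpha$.

(c) Choose $r,\delta>0$ such that $\|z+h\|-\|z\|\geqslant r\|h\|$ for all $h\in\pi-K$ with $\|h\|\leqslant\delta$. By (2.1) the same inequality holds with $\lambda z$ in place of $z$ when $0<\lambda\leqslant1$. If also $4\lambda\|z\|\leqslant\delta$, then for $\|h\|>\delta$ we have

$$\|\lambda z+h\|-\lambda\|z\|\geqslant\|h\|-2\lambda\|z\|\geqslant\tfrac12\|h\|.\qquad\square$$

Part (b) does not extend to arbitrary sets in $C[0,1]$, as Section 3 shows. There we shall instead change $z$, making it very flat near the points where it attains its norm. This construction works in a wider class of spaces. We call $X$ a *$J^*$-algebra* if it is real-linearly isometric to a closed real-linear space of bounded operators on a complex Hilbert space which contains $xx^*x$ whenever it contains $x$. This is the real form of a notion of Harris [10]. The class contains all $C^*$-algebras and the real and complex spaces $C(Q)$ and $L_\infty$.

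PROPOSITION 2.2. *Let $X$ be a $J^*$-algebra, $\pi\in K$, $\|z\|=1$ and $0<r<\gamma(\pi,z)$. Then there is a unit vector $w\in X$ with $\mathscr L_w\subset\mathscr L_z$ and $\beta(\pi,w)\geqslant r$.*

*Proof.* We regard the elements of $X$ as operators. By Proposition 2.1(a) there are numbers $1>\delta_2>\delta_3>\cdots\to0$ such that

$$\|z+n^{-2}v_k\|>1+rn^{-2}\qquad(0<\|\pi-k\|\leqslant\delta_n).\tag{2.2}$$

Let $g$ be the increasing homeomorphism of $[0,1]$ with

$$g(0)=0,\qquad g(1-1/n)=1-\delta_{n+1}/n\quad(n\geqslant2),\qquad g(1)=1,$$

which is affine between consecutive nodes. The function $\theta(s)=g(s)/s$ extends continuously to $[0,1]$. Put $|z|=(z^*z)^{1/2}$ and $w=z\,\theta(|z|)$. For every continuous real function $\chi$ and every vector $\xi$,

$$\|z\chi(|z|)\xi\|=\big\||z|\chi(|z|)\xi\big\|.\tag{2.3}$$

In particular $\|w\|=\|g(|z|)\|=1$.

We first show that $w\in X$. Differentiating $x\mapsto xx^*x$ at $z$ gives $xz^*z+zx^*z+zz^*x\in X$ for $x\in X$. By induction $z(z^*z)^j\in X$ for all $j\geqslant0$. Approximating $\theta(\sqrt s)$ uniformly by real polynomials, we obtain $w\in X$.

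Next let $\phi\in\mathscr L_w$ and $0<s_0<1$. Since $g(s_0)<1$, for large $M$ we have

$$M-\operatorname{Re}\phi(z)\leqslant\|Mw-z\|\leqslant\max_{0\leqslant s\leqslant1}|Mg(s)-s|\leqslant M-s_0.$$

Letting $s_0\to1$ gives $\phi\in\mathscr L_z$.

It remains to estimate $\beta(\pi,w)$. Suppose that $n\geqslant3$ and that $\rho=\|\pi-k\|$ lies in $(\delta_{n+1},\delta_n]$. By (2.2) there are unit vectors $\xi,\zeta$ with $\operatorname{Re}\langle(z+n^{-2}v_k)\xi,\zeta\rangle>1+rn^{-2}$. Hence

$$\operatorname{Re}\langle v_k\xi,\zeta\rangle>r,\qquad\operatorname{Re}\langle z\xi,\zeta\rangle>1-n^{-2},\qquad\|z\xi-\zeta\|^2\leqslant2n^{-2}.$$

Let $E$ be the spectral projection of $|z|$ for $[1-1/n,1]$. Then

$$n^{-1}\|\xi-E\xi\|^2\leqslant\langle(1-|z|^2)\xi,\xi\rangle=1-\|z\xi\|^2\leqslant2n^{-2}.$$

Thus $\xi'=E\xi/\|E\xi\|$ is defined, and $\|\xi'-\xi\|\leqslant2\sqrt{2/n}$. By (2.3),

$$\|w\xi'\|\geqslant1-\delta_{n+1}/n\geqslant1-\rho/n,\qquad\|w\xi'-z\xi'\|\leqslant1/n.$$

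The unit vector $\zeta'=w\xi'/\|w\xi'\|$ therefore satisfies

$$\|\zeta'-\zeta\|\leqslant\|\zeta'-w\xi'\|+\|w\xi'-z\xi'\|+\|\xi'-\xi\|+\|z\xi-\zeta\|=O(n^{-1/2}),$$

with an absolute constant. Consequently

$$\|w+\pi-k\|\geqslant\operatorname{Re}\langle(w+\rho v_k)\xi',\zeta'\rangle\geqslant1-\rho/n+\rho\big(r-O(n^{-1/2})\big).$$

As $k\to\pi$ we have $n\to\infty$, so $\beta(\pi,w)\geqslant r$. $\square$

THEOREM 2.3. *For a subset $K$ of a normed linear space $X$, consider the following conditions.*

(1) *$K$ is strongly Kolmogorov.*

(2) *For all $\pi\in K$ and $z\neq0$, $\beta(\pi,z)>0$ implies $\kappa(\pi,z)>0$.*

(3) *For all $\pi\in K$ and $z\neq0$, $\alpha(\pi,z)>0$ implies $\kappa(\pi,z)>0$.*

(4) *For all $\pi\in K$ and $z\neq0$, $\gamma(\pi,z)>0$ implies $\kappa(\pi,z)>0$.*

*In every space, $(4)\Rightarrow(1)\Leftrightarrow(2)\Rightarrow(3)$. If the norm is strongly subdifferentiable, or if $K$ is directionally compact, all four conditions are equivalent. If $X$ is a $J^*$-algebra, then* (1), (2) *and* (4) *are equivalent.*

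*Proof.* If $\pi$ is a SUBA to $f\ne\pi$, then $\beta(\pi,f-\pi)>0$. Thus (2) implies (1). If (1) holds and $\beta(\pi,z)>0$, Proposition 2.1(c) gives $\kappa(\pi,z)=\kappa(\pi,\lambda z)>0$. Thus (1) implies (2). Proposition 2.1(a) gives $(4)\Rightarrow(2)\Rightarrow(3)$, and Proposition 2.1(b) gives $(3)\Rightarrow(4)$ under either of its hypotheses.

Finally, let $X$ be a $J^*$-algebra, assume (2), and let $\gamma(\pi,z)>0$. We may take $\|z\|=1$. The vector $w$ of Proposition 2.2 has $\kappa(\pi,w)>0$ by (2), and $\kappa(\pi,z)\geqslant\kappa(\pi,w)$ because $\mathscr L_w\subset\mathscr L_z$. $\square$

COROLLARY 2.4. *Let the norm be strongly subdifferentiable. If $K$ is bounded and meets every open ball in a connected or empty set, then $K$ is strongly Kolmogorov.*

*Proof.* Let $\alpha(\pi,z)>0$. Choose $r,\delta>0$ with $\tau(z,\pi-k)\geqslant r\|\pi-k\|$ for all $k\in K$ such that $\|\pi-k\|\leqslant\delta$. By (2.1),

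$$\{k\in K:\tau(z,\pi-k)<r\delta\}=\bigcup_{\lambda>0}K\cap B(\pi+\lambda z,\ \lambda\|z\|+r\delta).$$

Each set on the right is connected and contains $\pi$, so the union is connected. It misses the sphere $\|\pi-k\|=\delta$, and hence lies in $B(\pi,\delta)$. Thus $\tau(z,\pi-k)\geqslant r\min\{\delta,\|\pi-k\|\}$ on $K$. Since $K$ is bounded, $\kappa(\pi,z)>0$. $\square$

*Remarks.* (i) Let $S$ be the closed ball with centre $\pi+z$ and radius $\|z\|$, and let $T$ be the closed cone with vertex $\pi$ generated by $S$. By (2.1), $\operatorname{dist}(k,T)=\max\{\tau(z,\pi-k),0\}$. So (2) says that if $\operatorname{dist}(k,S)/\|k-\pi\|$ is bounded away from zero for $k\in K$ near $\pi$, then $\operatorname{dist}(k,T)/\|k-\pi\|$ is bounded away from zero on all of $K\setminus\{\pi\}$. Condition (3) is the same statement with $T$ in both places.

(ii) Quantities like $\alpha$ are a classical test for local strong uniqueness in a single finite-dimensional problem; see [5, 16] and, in optimization, [14]. Proposition 2.1(b) is an argument of that kind. The use of sets of functionals larger than the extremal set has a precedent in the regular sets of [6].

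We now eliminate the norm from the characterization.

THEOREM 2.5. *Let $X$ be a Banach space. If its norm is Fréchet differentiable, the following are equivalent for every $K\subset X$.*

(1) *$K$ is strongly Kolmogorov.*

(2) *Whenever $\pi$ is a* SUBA *to $f$, it is a best approximation to $\pi+\lambda(f-\pi)$ for all $\lambda\geqslant0$.*

(3) *$K$ has the vertex property.*

*If the norm is not Fréchet differentiable, some compact set with the vertex property is not strongly Kolmogorov.*

*Proof.* Suppose first that the norm is Fréchet differentiable. That (1) implies (2) follows from (2.1).

Assume (2). Let $C$ be acute, with $\psi$ as in Definition 1.1, and let $K\cap U\subset\pi+C$. Suppose that some $k_0\in K$ lies outside $\pi+C$. By separation there is $\chi\in X^*$ with $\operatorname{Re}\chi\leqslant0$ on $C$ and $\operatorname{Re}\chi(k_0-\pi)>0$. For small $\varepsilon>0$, the functional $\phi=\chi-\varepsilon\psi$ satisfies, for some $r>0$,

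$$\operatorname{Re}\phi(x)\leqslant-r\|x\|\quad(x\in C),\qquad\operatorname{Re}\phi(k_0-\pi)>0.$$

The functionals with these properties form a norm open set which is invariant under positive multiples. By the Bishop–Phelps theorem [3], norm-attaining functionals are dense in $X^*$. We may therefore assume that $\phi\in\mathscr L_z$ for some $z\neq0$, and then $\mathscr L_z=\{\phi\}$.

It follows that $\alpha(\pi,z)>0$. By Proposition 2.1, $\pi$ is a SUBA to $\pi+\lambda z$ for small $\lambda>0$. But $\tau(z,\pi-k_0)<0$, so by (2.1) it is not a best approximation for large $\lambda$. This contradiction proves (3).

Assume (3), and let $\alpha(\pi,z)>r>0$ with $\mathscr L_z=\{\phi\}$. The cone $C=\{x:\operatorname{Re}\phi(x)\leqslant-r\|x\|\}$ is acute, and $\pi+C$ contains all points of $K$ near $\pi$. Hence it contains $K$, which means that $\kappa(\pi,z)\geqslant r$. Theorem 2.3 gives (1).

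Now suppose that the norm is not Fréchet differentiable at a unit vector $u$. Then $X$ has real dimension at least two. Fréchet differentiability at $u$ is equivalent to $\|u+h\|+\|u-h\|-2=o(\|h\|)$ [7, Chapter I]. So there are $\eta>0$ and nonzero $h_n\to0$, with $\|h_n\|<1$, such that

$$\|u\pm h_n\|=1\pm c_n+d_n,\qquad|c_n|\leqslant\|h_n\|,\qquad d_n\geqslant2\eta\|h_n\|.$$

Put $y_n=h_n-c_nu$ and $x_n^\pm=\mp y_n/(1\pm c_n)$. Since $u\pm h_n=(1\pm c_n)(u-x_n^\pm)$ and $\|y_n\|\leqslant2\|h_n\|$,

$$\|u-x_n^\pm\|=1+\frac{d_n}{1\pm c_n}\geqslant1+\eta\|x_n^\pm\|.$$

The points $x_n^+$ and $x_n^-$ are nonzero, lie on opposite rays, and tend to $0$.

Fix $0<r<\min\{\eta,1/3\}$. The open set $G=\{x:\|u-x\|>1+r\|x\|\}$ contains $3u$ and all the $x_n^\pm$. Through each of these points draw a nondegenerate plane ellipse lying in $G$, with the diameters tending to zero. Let $K$ consist of these curves and $0$. Then $K$ is compact and $0$ is a SUBA to $u$. Since $\tau(u,-3u)<0$, the set $K$ is not strongly Kolmogorov.

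On the other hand, suppose that $\pi\in K$ and that $C$ is a closed cone for which $\pi+C$ contains the points of $K$ near $\pi$. Then $C$ contains a line: a tangent line of an ellipse if $\pi\neq0$, and the line through $x_n^\pm$ for large $n$ if $\pi=0$. So $C$ is not acute, and $K$ has the vertex property. $\square$

In particular, the converse of [12, Proposition 1.2] holds in Banach spaces with Fréchet differentiable norm.

We turn to the relation with convexity. Mah gave a nonconvex strongly Kolmogorov set in the plane with the maximum norm. Such sets exist in every space of real dimension at least two. In a real Banach space, however, a closed one always loses the property under a suitable small change of norm.

THEOREM 2.6. (a) *Every normed space of real dimension at least two contains a closed nonconvex strongly Kolmogorov set.*

(b) *Let $K$ be a closed subset of a real Banach space, and let $0<\varepsilon<1$. Then $K$ is convex if and only if it is strongly Kolmogorov for every norm $N$ with $(1-\varepsilon)\|\cdot\|\leqslant N\leqslant(1+\varepsilon)\|\cdot\|$.*

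*Proof.* (a) For a unit vector $u$, let $O_u$ be the set of $\psi\in X^*$ such that, for some $c>0$,

$$\operatorname{Re}\psi(u-x)\geqslant c\|u-x\|\qquad(\|x\|\leqslant1).$$

These sets are open, pairwise disjoint and do not contain $0$, and $O_{-u}=-O_u$. So they cannot cover the connected set $X^*\setminus\{0\}$. Choose $\psi\neq0$ outside their union, and let $K=\{x:\operatorname{Re}\psi(x)\in\{0,1\}\}$.

Suppose that $\pi$ is a SUBA to $f\neq\pi$, and let $u=(f-\pi)/\|f-\pi\|$. By homogeneity and continuity, $\|tu+h\|\geqslant|t|+r\|h\|$ for all real $t$ and all $h\in H=\ker\operatorname{Re}\psi$. Thus $u\notin H$, and after multiplying $\psi$ by a real number we may assume $\operatorname{Re}\psi(u)=1$. For $x=tu+h$ in the unit ball we get

$$\|u-x\|\leqslant(1+1/r)(1-t)=(1+1/r)\operatorname{Re}\psi(u-x).$$

This puts $\psi$ in $O_u$, a contradiction. So only points of $K$ have a SUBA, and $K$ is strongly Kolmogorov.

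(b) Convex sets are strongly Kolmogorov in every norm [13]. If the closed set $K$ is not convex, we may translate it so that $\pm e\in K$ for some $e$, while $0\notin K$. For $M>0$ define a norm by

$$|x|^2=\min_{t\in\mathbb R}\big(\|x-te\|^2+Mt^2\big).$$

Then $|x|\leqslant\|x\|\leqslant(1+\|e\|^2/M)^{1/2}|x|$. Replacing the minimizing $t$ by $t\pm s$ gives

$$|x+se|^2+|x-se|^2\leqslant2|x|^2+2Ms^2.$$

The tangent functional $\tau_0$ of this norm therefore satisfies

$$\tau_0(x,e)+\tau_0(x,-e)\leqslant0\qquad(x\neq0).\tag{2.4}$$

Choose $\eta>0$ with $4\eta|e|<\inf_{k\in K}|k|$; in particular $\eta<1/4$. Ekeland's variational principle [8], applied to the continuous nonnegative function $|\cdot|$ on the complete set $K$, gives $\pi\in K$ with

$$|k|\geqslant|\pi|-\eta|k-\pi|\qquad(k\in K).$$

Put $q(x)=\min_{t\in\mathbb R}|x-t\pi|$ and $N(x)=|x|+4\eta q(x)$. For large $M$ and small $\eta$, the norm $N$ satisfies the required bounds.

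Let $k\in K$ with $|k-\pi|<|\pi|/2$, and put $a=|k|-|\pi|$. Write $k=t\pi+y$ with $|y|=q(k)\leqslant|k-\pi|$. Then $t>0$, so $|t-1||\pi|\leqslant|a|+q(k)$, and hence $|k-\pi|\leqslant|a|+2q(k)$. Since $a-2\eta|a|$ increases with $a$,

$$N(k)-N(\pi)=a+4\eta q(k)\geqslant a-2\eta|a|+2\eta|k-\pi|\geqslant\eta(1-2\eta)|k-\pi|.$$

Thus $\beta(\pi,-\pi)>0$ for the norm $N$. By (2.4), one of the points $k=\pm e$ has $\tau_0(\pi,k)\leqslant0$. For this $k$, the tangent functional of $N$ satisfies

$$\tau_N(-\pi,\pi-k)=\tau_0(\pi,k)+4\eta q(k)-|\pi|<0.$$

So $\kappa(\pi,-\pi)<0$ for $N$, and condition (2) of Theorem 2.3 fails. $\square$

Part (b) is akin to the characterization of convexity by tangent cones due to Borwein and O'Brien [4]. It does not extend to complex norms: by Theorem 2.5 the unit circle is strongly Kolmogorov for every complex norm on $\mathbb C$.

Following [12], we call $K$ *strongly Chebyshev* if every $f\in X$ has a SUBA from $K$, which we denote by $Pf$. Part (c) below strengthens [12, Theorem 2.6], and extends to arbitrary sets Wulbert's result [16] that smooth spaces have no nontrivial strongly Chebyshev subspaces. It contrasts with the nonconvex Chebyshev sets in Hilbert space recently constructed by Bardamov and Skvortsov [1].

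THEOREM 2.7. *Let $K$ be a strongly Chebyshev subset of a normed space $X$.*

(a) *$K$ is a sun, that is, $P(Pf+\lambda(f-Pf))=Pf$ for all $f\in X$ and $\lambda\geqslant0$.*

(b) *If $K$ is bounded and the norm is strongly subdifferentiable, then $K$ is strongly Kolmogorov.*

(c) *If $X$ is smooth and has real dimension at least two, then $K$ is a single point or $K=X$.*

*Proof.* (a) Let $\pi=Pf$, with constant $r\in(0,1)$, and put $f_\lambda=\pi+\lambda(f-\pi)$. For $1\leqslant\lambda\leqslant1/(1-r)$ and $k\in K$,

$$\|f_\lambda-k\|\geqslant\lambda\|f-k\|-(\lambda-1)\|\pi-k\|\geqslant\lambda\|f-\pi\|.$$

So $Pf_\lambda=\pi$ for these $\lambda$. By continuity and (2.1), the set of $\lambda\geqslant0$ for which $\pi$ is a best approximation to $f_\lambda$ is a closed interval containing $[0,1]$. If it had a largest element $\lambda_0$, then $\pi$ would be the SUBA to $f_{\lambda_0}$. The argument just given, applied to $f_{\lambda_0}$, would then extend the interval.

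(b) With $r$ the constant at $f$, the triangle inequality gives $r\|Pf-Pf'\|\leqslant2\|f-f'\|$. Thus $P$ is continuous. We now use a standard connectedness argument (see [15]). If $k\in K\cap B(x,\rho)$ and $y\in[x,k]$, then

$$\|Py-x\|\leqslant\|k-y\|+\|y-x\|<\rho.$$

So $P([x,k])$ is a connected subset of $K\cap B(x,\rho)$ containing both $k$ and $Px$. Corollary 2.4 applies.

(c) Let $f\notin K$, $\pi=Pf$ and $\mathscr L_{f-\pi}=\{\phi\}$. By (a) and (2.1),

$$\operatorname{Re}\phi(k)\leqslant\operatorname{Re}\phi(\pi)<\operatorname{Re}\phi(f)\qquad(k\in K).$$

As $f$ is arbitrary, $K$ is closed and convex; this is the classical argument for suns in smooth spaces [15]. Hence (1.1) holds. For $x\in X$, real $t$ and $\pi_t=P(f+tx)$, we obtain

$$\begin{aligned}
\|f-\pi\|+t\operatorname{Re}\phi(x)+r\|\pi-\pi_t\|&\leqslant\operatorname{Re}\phi(f+tx-\pi_t)\\
&\leqslant\|f+tx-\pi\|\\
&=\|f-\pi\|+t\operatorname{Re}\phi(x)+o(t).
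\end{aligned}$$

So $P$ has derivative zero along every line at every point of the open set $X\setminus K$. It is therefore locally constant there.

It follows that the nonempty set $\Omega=\{y\notin K:Py=\pi\}$ is open. It is also closed in $X\setminus\{\pi\}$, because $P$ is continuous and fixes the points of $K$. Since $X\setminus\{\pi\}$ is connected, it equals $\Omega$, and $K=\{\pi\}$. $\square$

The first example below shows that boundedness cannot be omitted from Corollary 2.4 or Theorem 2.7(b). It also shows that the converse of [12, Proposition 1.2] fails in general.

EXAMPLE. Let $K$ be the graph of $\tanh$ in $\mathbb R^2$ with the maximum norm. Every $f\notin K$ can be written as $\pi+z$ with $\pi\in K$ and $z=\rho(-1,1)$, $\rho\neq0$. The coordinates of $h=\pi-k$ have the same sign, so $\tau(z,h)\geqslant\min\{|h_1|,|h_2|\}$. For $\|h\|\leqslant4|\rho|$ this is at least a fixed positive multiple of $\|h\|$. For larger $h$ we have $\|z+h\|-\|z\|\geqslant\|h\|/2$. Thus $K$ is strongly Chebyshev.

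However, for $\pi=0$, $z=(-1,1)$ and $k=-(s,\tanh s)$ with $s>0$, we have $\tau(z,v_k)=(\tanh s)/s$. This tends to $0$ as $s\to\infty$, so $K$ is not strongly Kolmogorov.

The second example shows that condition (4) of Theorem 2.3 is not necessary in every space.

EXAMPLE. In real $L_1[0,1]$, let $K$ consist of $0$ and the open balls $B(\pm|I|\mathbf 1_I,|I|^3)$, where $I$ runs over the dyadic intervals of length $|I|\leqslant1/2$. Each nonzero $\pi\in K$ is an interior point, so $\beta(\pi,z)=-1$ for all $z\ne0$.

Given $z\neq0$, let $I$ shrink to a Lebesgue point $x$ with $z(x)\neq0$, and put $k=\operatorname{sgn}z(x)\,|I|\mathbf 1_I$. Then $\|z-k\|-\|z\|=-(1+o(1))\|k\|$. Thus $\beta(0,z)=-1$ too, and $K$ is strongly Kolmogorov.

As $k\to0$ in $K$, we have $|I|\to0$, and $v_k$ is within $2|I|$ of $\mp\mathbf 1_I/|I|$. Hence $D_t(\mathbf 1,v_k)\to1$ for each $t>0$. So $\gamma(0,\mathbf 1)=1$, whereas $\kappa(0,\mathbf 1)=-1$.

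## 3. AN APPLICATION TO UNIFORM APPROXIMATION

Let $Q$ be a compact Hausdorff space, and let $C(Q)$ be the real or complex space of continuous functions with the uniform norm. By a *signature* we mean a pair $(A,\sigma)$, where $A$ is a nonempty closed $G_\delta$ subset of $Q$, and $\sigma\in C(Q)$ has modulus one on $A$. If $Q$ is metrizable, every nonempty closed set $A$ is allowed.

THEOREM 3.1. *A set $K\subset C(Q)$ is strongly Kolmogorov if and only if, for every $\pi\in K$ and every signature $(A,\sigma)$,*

$$\inf_{U\supset A,\ U\text{ open}}\ \liminf_{k\to\pi}\ \sup_U\operatorname{Re}(\bar\sigma v_k)>0\tag{3.1}$$

*implies*

$$\inf_{k\in K\setminus\{\pi\}}\ \max_A\operatorname{Re}(\bar\sigma v_k)>0.\tag{3.2}$$

*Proof.* Each unit vector $z$ gives a signature $(\{|z|=1\},z)$. Conversely, given $(A,\sigma)$, choose a continuous $\chi:Q\to[0,1]$ with $\chi^{-1}(1)=A$, and put $z=\chi\sigma/\max\{1,|\sigma|\}$. Then $\{|z|=1\}=A$ and $z=\sigma$ on $A$. By continuity, replacing $\sigma$ by $z$ changes neither of the two left-hand sides. It therefore suffices to treat signatures arising from unit vectors $z$.

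Let $\|v\|=1$. For $t>0$ and $U=\{|z|^2>1-t^2\}$, the inequality $\|z+tv\|\geqslant\operatorname{Re}\big(\bar z(z+tv)\big)$ gives

$$\sup_U\operatorname{Re}(\bar zv)\leqslant D_t(z,v)+t.$$

In the other direction, fix an open set $U\supset A$. For all small $t$, independently of $v$, the function $|z+tv|$ attains its maximum in $U$. Since $|z+tv|\leqslant\frac12(1+|z+tv|^2)$, we get

$$D_t(z,v)\leqslant\sup_U\operatorname{Re}(\bar zv)+t/2.$$

By Proposition 2.1(a), the left side of (3.1) equals $\gamma(\pi,z)$. The same two estimates with $v$ fixed give $\tau(z,v)=\max_A\operatorname{Re}(\bar zv)$, so the left side of (3.2) equals $\kappa(\pi,z)$. Since $C(Q)$ is a $J^*$-algebra, the result follows from Theorem 2.3. $\square$

One cannot replace the neighbourhoods $U$ in (3.1) by $A$ itself, even for a compact arc. In other words, condition (3) of Theorem 2.3 is not sufficient in $C[0,1]$.

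EXAMPLE. In real $C[0,1]$, put

$$h_c(x)=c^2+\min\{c,x\},\qquad K=\{-h_c:0\leqslant c\leqslant1\}.$$

We verify condition (3). Let $\|z\|=1$ and $k=-h_c$.

Suppose first that $\pi=-h_a$ with $a>0$. Then $\pi-k=h_c-h_a$ has the sign of $c-a$ everywhere, and its modulus lies between $a|c-a|$ and $3|c-a|$. So $\tau(z,v_k)\geqslant a/3$ if $z$ takes the value $\operatorname{sgn}(c-a)$, and $\tau(z,v_k)\leqslant-a/3$ otherwise. Every sign of $c-a$ which occurs in $K$ occurs arbitrarily near $\pi$. Hence $\alpha(\pi,z)>0$ implies $\kappa(\pi,z)>0$.

For $\pi=0$ we have

$$v_k(x)=\frac{c+\min\{1,x/c\}}{1+c}.$$

If $z(x_0)=1$ for some $x_0>0$, then $\kappa(0,z)\geqslant x_0/2$. Otherwise $\tau(z,v_k)\leqslant c/(1+c)$, and $\alpha(0,z)\leqslant0$. Thus (3) holds.

Now let $f(x)=1-x^2$. Evaluation at $x=c$ gives

$$\|f+h_c\|\geqslant1+c\geqslant\|f\|+\tfrac12\|h_c\|,$$

so $0$ is a SUBA to $f$. But $\tau(f,v_k)=c/(1+c)\to0$ as $c\to0$. Therefore $K$ is not strongly Kolmogorov.
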